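# Worst-Case Settling Time and $H_\infty$ Cost of Static Distributed Controllers for Fully Actuated Discrete-Time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study asks what static distributed state feedback can guarantee for a discrete-time system whose state matrix is arbitrary. We consider $n$ scalar subsystems and a connected communication graph with average degree $d$ and vertex connectivity $\kappa$. The input matrix is square, and it is either nonsingular diagonal or generic. We prove that every state matrix admits a real distributed gain that is deadbeat in $O(n\log^2 n/\kappa)$ steps, whereas almost every state matrix requires at least $n/(d+1)$ steps. The same two bounds, less one, hold for the exponent with which the optimal worst-case $H_\infty$ norm grows in the norm of the state matrix. For the identity input matrix and a chain of $m$ cliques of equal size $k\ge m$, joined by perfect matchings, the settling time is exactly $m$. On such a chain, the worst-case $H_\infty$ norm over state matrices of norm at most $a$, where $a\ge1$, lies between $a^{m-1}$ and $2(26m^5a)^{m-1}$, however large the cliques are.

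## I. INTRODUCTION

In a distributed controller, each input is computed from the states of a few neighboring subsystems. A basic question is how much performance this restriction costs, and which property of the communication graph sets the cost.

Static distributed gains are usually designed with sufficient conditions in the form of linear matrix inequalities (LMIs). Examples are extended LMIs [1], sparsity invariance [2], and clique-wise decomposition [3]. Fushimi, Watanabe, and Sakurama [4] combined the first and the last for discrete-time systems, and compared the resulting $H_\infty$ norm with the centralized optimum on chains of cliques. Such a comparison mixes the conservatism of the LMI with the loss that every distributed gain must suffer. Separating them by computation appears difficult, since the related static output feedback problem is NP-hard [5], [6].

The unavoidable loss has been bounded for plants that are themselves local, where truncated LQR gains are nearly optimal under uniform stabilizability and detectability [7]. For arbitrary couplings, the closest results concern eigenvalue assignment. Friedland [8] showed that adding a complex diagonal matrix gives any matrix any spectrum, and other subspaces of gains are treated in [9], [10]. Placing all poles at zero guarantees settling only after $n$ steps, whatever the graph, and does not by itself bound the transient.

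In this paper, we bound the optimal settling time and $H_\infty$ norm for *every* state matrix. We assume a square input matrix that is nonsingular diagonal or generic. First, we prove that the worst-case settling time $\nu$ on a connected graph satisfies
$$\frac{n}{d+1}\le \nu\le c_0\,\frac{n\log^2 n}{\kappa},$$
where $c_0$ is universal. This determines $\nu$ up to a logarithmic factor whenever $\kappa$ is comparable to $d$. For chordal graphs and generic input matrices, the upper bound improves to $\lceil n/\kappa\rceil$. Next, for the identity input matrix and chains of sufficiently large equal cliques joined by perfect matchings, we find $\nu$ exactly. On these chains, nonlinear dynamic controllers with one-hop communication settle no faster in the worst case. Finally, we convert these results into $H_\infty$ bounds.

The main contribution is the construction of real sparse nilpotent matrices with *short* Jordan blocks whose similarity orbits are transversal to the space of distributed gains. A large multiple of such a matrix absorbs any plant as a small perturbation. Transversality to an orbit goes back to Arnold [11] and underlies the nilpotent-centralizer method [12] and the bifurcation lemma [13]. Adding one node at a time resembles the augmentation lemma for symmetric matrices [14]. The graph-theoretic input is a theorem of [15]. To our knowledge, the resulting link between connectivity, settling time, and $H_\infty$ cost is new.

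Section II states the problem, and Section III collects the tools. Section IV contains the main result, which Section V applies to $H_\infty$ control. Section VI evaluates the bounds on standard networks.

*Notations:* All matrices are real, $\|\cdot\|$ is the spectral norm, and $e_i$ is the $i$th unit vector. We write $N\oplus0$ for $N$ bordered by a zero row and a zero column. A statement holds for *generic* $B$ if it holds outside a Lebesgue-null set that depends only on the graph.

## II. PROBLEM STATEMENT

Consider $n\ge2$ scalar subsystems with
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad A,B\in\mathbb R^{n\times n}. \tag{1}$$
They communicate over a connected undirected graph $\mathcal G$ with nodes $1,\dots,n$, edge set $\mathcal E$, average degree $d$, and vertex connectivity $\kappa$. A static distributed controller is $u=Kx$ with $K$ in
$$\mathcal S=\{K\in\mathbb R^{n\times n}: K_{ij}=0\ \text{if}\ i\ne j,\ (i,j)\notin\mathcal E\}.$$
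Thus $\dim\mathcal S=n(d+1)$. A subsystem with several states and equally many inputs is represented by a clique of scalar nodes. No relation between $A$ and $\mathcal G$ is assumed.

The extended LMI [1] is
$$\begin{bmatrix}G+G^\top-Q&(AG+BZ)^\top\\ AG+BZ&Q\end{bmatrix}\succ0. \tag{2}$$
Each stabilizing LMI in [4] implies (2) for some $G,Z\in\mathcal S$. For the clique-wise LMIs, this follows by congruence with $\mathrm{blkdiag}(F,F)$, where $F=E(E^\top E)^{-1}$ and $E$ is the duplication matrix of [4]. The next lemma shows that, for $B=I$ and a non-complete graph, these conditions can fail as soon as $\|A\|$ reaches one.

**Lemma 1.** Let $B=I$, let $i\ne j$ be nonadjacent, and let $A=a(e_ie_j^\top+e_je_i^\top)$ with $a\ge1$. Then (2) has no solution with $G,Z\in\mathcal S$.

*Proof.* Put $Y=AG+Z$, so that $Y_{ij}=aG_{jj}$ and $Y_{ji}=aG_{ii}$. Testing (2) on $(v,\pm v)$ gives $v^\top(G\pm Y)v>0$ for $v\neq0$. Take the minus sign for $v=e_i+e_j$, take the plus sign for $v=e_i-e_j$, and add. This gives $(1-a)(G_{ii}+G_{jj})>0$, which contradicts $G+G^\top\succ Q\succ0$. ∎

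We therefore study quantities that do not depend on a design method:
$$\nu=\min\{m:\ \forall A\ \exists K\in\mathcal S\ \text{s.t.}\ (A+BK)^m=0\},$$
$$\gamma^*(A)=\inf\{\|(zI-A-BK)^{-1}\|_\infty:\ K\in\mathcal S,\ A+BK\ \text{is Schur}\},$$
$$\Gamma(a)=\sup_{\|A\|\le a}\gamma^*(A).$$
Here $\nu$ is the worst-case deadbeat settling time, and $\Gamma(a)$ is the worst-case optimal gain from $w$ to $x$. For a complete graph and nonsingular $B$, both equal one. For other graphs, even their finiteness requires proof.

**Problem 1.** Bound $\nu$ and $\Gamma(a)$ from above and below in terms of $\mathcal G$, and construct gains that achieve the upper bounds.

## III. PRELIMINARIES

An *admissible coloring* of $\mathcal G$ is an ordering and a coloring of the nodes with the following property. For each node, every color that occurs among its predecessors also occurs among its preceding neighbors. Adjacent nodes may share a color. Let $\tau$ be the smallest possible size of the largest color class in an admissible coloring. Using one color shows that $\tau\le n$.

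A *connected dominating set* (CDS) is a set of nodes that induces a connected subgraph and contains a neighbor of every other node. A partition into CDSs gives an admissible coloring: list the sets one after another, each in breadth-first order. We use the following theorem of [15]: a graph with $n$ nodes and vertex connectivity $\kappa$ has $\Omega(\kappa/\log^2n)$ pairwise disjoint CDSs.

**Lemma 2.** There is a universal constant $c_0$ such that $\tau\le c_0\,n\log^2n/\kappa$.

*Proof.* Given $k\ge1$ disjoint CDSs, keep the $\lceil k/2\rceil$ smallest. Each has at most $2n/k$ nodes. Add the remaining nodes one at a time, always to a currently smallest set. A superset of a CDS is a CDS, so we obtain a partition into CDSs of size at most $\lceil2n/k\rceil\le3n/k$. Now apply [15]. ∎

We call a square matrix $N$ *transversal* to a subspace $\mathcal T$ if every matrix can be written as $XN-NX+D$ with $D\in\mathcal T$. By trace duality, this is equivalent to
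$$YN=NY\ \text{ and }\ \operatorname{tr}(YD)=0\ \ \forall D\in\mathcal T\quad\Longrightarrow\quad Y=0. \tag{3}$$
Transversality is the surjectivity of a linear map, so it persists under small changes of $N$. If it holds, there are linear maps $\mathcal X$ and $\mathcal D$ with
$$Y=\mathcal X(Y)N-N\mathcal X(Y)+\mathcal D(Y),\qquad \mathcal D(Y)\in\mathcal T, \tag{4}$$
for all $Y$. Let $\lambda\ge1$ bound the norms of both maps induced by $\|\cdot\|$. Part a) of the next lemma is standard [11], [13].

**Lemma 3.** Let $N$ be transversal to $\mathcal T$, and let $\varepsilon=1/(10\lambda^2)$.

a) Every $F$ near $N$ can be written as $(I+X)(N+D)(I+X)^{-1}$, where $D\in\mathcal T$ and $X,D\to0$ as $F\to N$.

b) Let $\|\Delta\|\le\varepsilon$. Started from $Y=0$, the iteration
$$Y\leftarrow\Delta+(\Delta-\mathcal D(Y))\,\mathcal X(Y) \tag{5}$$
converges with rate $1/2$. Let $D=\mathcal D(Y)$ at the limit. Then $N+\Delta-D$ is similar to $N$, and $\|\Delta-D\|\le3\lambda\varepsilon$.

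*Proof.* a) The derivative of $(X,D)\mapsto(I+X)(N+D)(I+X)^{-1}$ at the origin is $XN-NX+D$. It is surjective, so the map has a continuous local right inverse.

b) On the ball $\|Y\|\le2\varepsilon$, we have $\|\Delta-\mathcal D(Y)\|\le3\lambda\varepsilon$ and $\|\mathcal X(Y)\|\le2\lambda\varepsilon\le1/5$. Hence the right side of (5) has norm at most $\varepsilon+6\lambda^2\varepsilon^2<2\varepsilon$. Its Lipschitz constant on the ball is at most $5\lambda^2\varepsilon=1/2$. At the fixed point, put $X=\mathcal X(Y)$. By (4) and (5), $(\Delta-D)(I+X)=XN-NX$, that is,
$$(N+\Delta-D)(I+X)=(I+X)N.$$
Since $\|X\|\le1/5$, the matrix $I+X$ is nonsingular. ∎

## IV. MAIN RESULT

Suppose that the leading principal minors of $B$ are nonzero. Write $B=LU$, where $L$ is unit lower triangular and $U$ is upper triangular. Then
$$L^{-1}(A+BK)L=L^{-1}AL+UKL.$$
Let $L_j$ and $U_j$ be the leading $j\times j$ blocks, let $\mathcal S_j$ be the gain space of the subgraph on the first $j$ nodes, and put $\mathcal T_j=U_j\mathcal S_jL_j$. Triangularity gives $\mathcal T_j\oplus0\subset\mathcal T_{j+1}$.

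We build a transversal nilpotent matrix in $\mathcal T_n$ one node at a time. The first lemma adds a node as a Jordan block of size one.

**Lemma 4.** Let $N\in\mathcal T_j$ be transversal to $\mathcal T_j$, and let $\mathcal J$ be a set of preceding neighbors of node $j+1$. Suppose that no nonzero vector of $L_j\ker N$ or of $U_j^\top\ker N^\top$ vanishes on $\mathcal J$. Then $N\oplus0$ is transversal to $\mathcal T_{j+1}$.

*Proof.* Let $Y=\begin{bmatrix}Y_0&p\\q^\top&y\end{bmatrix}$ satisfy the premises of (3) for $N\oplus0$ and $\mathcal T_{j+1}$. Commutation gives $Y_0N=NY_0$, $Np=0$, and $q^\top N=0$. Since $\mathcal T_j\oplus0\subset\mathcal T_{j+1}$, the transversality of $N$ gives $Y_0=0$.

The trace condition says that $L_{j+1}YU_{j+1}$ vanishes on the diagonal and on the edges. If $\upsilon\ne0$ is the last diagonal entry of $U_{j+1}$, then
$$L_{j+1}YU_{j+1}=\begin{bmatrix}0&\upsilon L_jp\\ q^\top U_j&\ast\end{bmatrix}.$$
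Thus $L_jp$ and $U_j^\top q$ vanish on $\mathcal J$, so $p=q=0$. The last diagonal entry is then $\upsilon y$, so $y=0$. ∎

The second lemma merges the new block into a Jordan block of our choice.

**Lemma 5.** Let $N$ be nilpotent, and let $N\oplus0\in\mathcal T$ be transversal to $\mathcal T$. Fix a Jordan basis of $N$ and one block, of size $\ell$. Let $\xi$ be the basis vector of this block in $\ker N$, and let $\eta$ be its dual basis vector in $\ker N^\top$. For small $\delta>0$, there is a nilpotent $N_\delta\in\mathcal T$, transversal to $\mathcal T$, whose Jordan block sizes are those of $N$ with this $\ell$ replaced by $\ell+1$. As $\delta\to0$, we have $N_\delta\to N\oplus0$ and
$$\begin{aligned}\ker N_\delta&\to\{(x,\eta^\top x):x\in\ker N\},\\ \ker N_\delta^\top&\to\{(y,-\xi^\top y):y\in\ker N^\top\}.\end{aligned} \tag{6}$$

*Proof.* Let $J$ be the chosen block, with ones on its superdiagonal. Put $\beta=\delta^{(\ell+1)/2}$ and
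$$C=J-e_\ell\,[\delta^\ell,\dots,\delta],\qquad F_\delta=\begin{bmatrix}C&\beta e_\ell\\-\beta e_1^\top&\delta\end{bmatrix}.$$
The companion matrix $C$ has characteristic polynomial $\chi(z)=(z^{\ell+1}-\delta^{\ell+1})/(z-\delta)$, and $e_1^\top(zI-C)^{-1}e_\ell=1/\chi(z)$. Therefore
$$\det(zI-F_\delta)=\chi(z)(z-\delta)+\beta^2=z^{\ell+1}.$$
The rows of $F_\delta$ other than the $\ell$th are independent, so $F_\delta$ has a single Jordan block. Its right and left null vectors are
$$(1,0,\dots,0,\ \beta/\delta)\qquad\text{and}\qquad(\delta^{\ell-1},\dots,\delta,1,\ -\beta/\delta).$$
Here $\beta/\delta=1$ if $\ell=1$, and $\beta/\delta\to0$ otherwise. In both cases the limit is $\eta^\top\xi$.

Replace $J\oplus0$ by $F_\delta$ in the Jordan form of $N\oplus0$. The resulting matrices tend to $N\oplus0$, have the required blocks, and satisfy (6). By Lemma 3 a), similarities tending to the identity carry them into $\mathcal T$. Transversality persists for small $\delta$. ∎

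We can now state the main result.

**Theorem 1.** Let $\mathcal G$ be connected.

a) For any $B$ and any positive integer $p<n/(d+1)$, almost every $A$ admits no $K\in\mathcal S$ with $(A+BK)^p=0$.

b) Let $B$ be nonsingular diagonal or generic, and let $m=\tau$. There is a constant $C$, depending only on $\mathcal G$ and $B$, such that every $A$ admits a gain $K\in\mathcal S$ with
$$(A+BK)^m=0,\qquad\|K\|\le C\|A\|. \tag{7}$$
In particular, $n/(d+1)\le\nu\le\tau\le c_0\,n\log^2n/\kappa$.

c) If $\mathcal G$ is chordal and $B$ is generic, then (7) also holds with $m=\lceil n/\kappa\rceil$.

*Proof.* a) The set $\mathcal Z_p=\{N:N^p=0\}$ is a finite union of similarity orbits. The codimension of an orbit is the dimension of the centralizer. This equals $\sum_{i=1}^p\mu_i^2$, where $\mu_i=\dim\ker N^i-\dim\ker N^{i-1}$. Since $\sum_i\mu_i=n$, the codimension is at least $n^2/p$. Hence the semialgebraic set $\mathcal Z_p+B\mathcal S$ has dimension at most
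$$n^2-n^2/p+n(d+1)<n^2.$$
Its closure has the same dimension and is therefore a null set.

b) It suffices to find $N\in\mathcal T_n$ that is transversal to $\mathcal T_n$ and satisfies $N^m=0$. Indeed, for $A\ne0$ put $A'=L^{-1}AL$ and $g=10\lambda^2\|A'\|$. Apply Lemma 3 b) to $\Delta=A'/g$, and define $K\in\mathcal S$ by $UKL=g(N-D)$. Then $L^{-1}(A+BK)L=g(N+\Delta-D)$ is similar to $gN$, and
$$\|L^{-1}(A+BK)L\|\le(10\lambda^2\|N\|+3\lambda)\|A'\|. \tag{8}$$
This gives (7). To construct $N$, fix an admissible coloring with classes of size at most $m$, and number the nodes in its order.

*Diagonal $B$.* Since $B\mathcal S=\mathcal S$, we may take $B=L=U=I$. We construct, by induction on $j$, a matrix $N\in\mathcal S_j$ with three properties:

- $N$ is transversal to $\mathcal S_j$.
- $N$ is block diagonal with respect to the color classes.
- Each diagonal block is nilpotent with nullity one, and its right and left null vectors have no zero entry.

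For $j=1$, take $N=0$. Given $N$ at stage $j$, the node $v=j+1$ has a preceding neighbor in every class. A right or left null vector of $N$ that vanishes at these neighbors is zero, by the second and third properties. Thus $N\oplus0$ is transversal by Lemma 4. If $v$ has a new color, the step is complete.

Otherwise, $v$ joins a class $T$ and has a neighbor $u\in T$. The block $N_T$ is transversal for the subgraph induced on $T$, as is seen by extending $Y$ in (3) by zeros. Apply Lemmas 4 and 5 to this subgraph with the single edge $(u,v)$ added. We obtain a nilpotent matrix $N_\delta$ of nullity one, close to $N_T\oplus0$. By (6), its right and left null vectors $x$ and $y$ have no zero entry on $T$ for small $\delta$.

Suppose that $x_v=0$. Row $v$ of $N_\delta x=0$ then gives $(N_\delta)_{vu}=0$. So $e_v$ is a left eigenvector, and by nilpotency it is a left null vector. This contradicts $y_u\ne0$. Hence $x_v\ne0$, and in the same way $y_v\ne0$. Replace the block $N_T\oplus0$ of $N\oplus0$ by $N_\delta$. For small $\delta$ the whole matrix remains transversal, which completes the step. At $j=n$, every block has size at most $m$, so $N^m=0$.

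*Generic $B$.* For each color among the first $j$ nodes, let $s$ and $s'$ be its first and second nodes. Let $\mathcal V_j^\pm\subset\mathbb R^j$ be the span of the vectors $e_s\pm e_{s'}$, where $e_{s'}$ is omitted if the color has occurred only once. For $j<n$, let $\mathcal J_j$ consist of one preceding neighbor of node $j+1$ of each color. We require, for all $j<n$, that
$$\text{no nonzero vector of }L_j\mathcal V_j^+\text{ or }U_j^\top\mathcal V_j^-\text{ vanishes on }\mathcal J_j. \tag{9}$$

Condition (9) says that finitely many polynomials in the entries of $L$ and $U$ are nonzero. None of them vanishes identically. To see this, let $L=U^\top$ have unit diagonal, the entry $2$ at $(i,s)$ whenever $s<i$ is the first node with the color of $i$, and zeros elsewhere. Then the support of $L_j(e_s\pm e_{s'})$ is exactly the class of $s$, so (9) holds. Since the smooth map $(L,U)\mapsto LU$ sends null sets to null sets, (9) holds for generic $B$.

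We claim that for each $j$ there are nilpotent matrices $N\in\mathcal T_j$, transversal to $\mathcal T_j$, with two further properties. Their Jordan block sizes are the current class sizes, and $\ker N$ and $\ker N^\top$ are arbitrarily close to $\mathcal V_j^+$ and $\mathcal V_j^-$.

For $j=1$, take $N=0$. For the induction step, take $N$ with sufficiently accurate kernels. Since (9) is an open condition on the subspaces, Lemma 4 shows that $N\oplus0$ is transversal. There are three cases.

1. If node $j+1$ has a new color, use $N\oplus0$.
2. If its class already has $\ell\ge2$ nodes, apply Lemma 5 to a block of size $\ell$. The limits in (6) are the old kernels with a zero entry appended, as required.
3. If its class is $\{s\}$, choose $\xi\in\ker N$ and $\eta\in\ker N^\top$ close to $e_s$ with $\eta^\top\xi=1$. The splitting $\mathbb R^j=\operatorname{span}\{\xi\}\oplus\eta^\perp$ is invariant under $N$, so $\xi$ and $\eta$ belong to a block of size one in some Jordan basis. Apply Lemma 5 to it. The limits in (6) are close to $\{(x,\pm x_s):x\in\mathcal V_j^\pm\}=\mathcal V_{j+1}^\pm$.

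This proves the claim, and $j=n$ gives $N^m=0$.

c) The last induction uses admissibility only to obtain (9). A chordal graph has a node whose neighbors form a clique. Deleting such a node preserves chordality, and it preserves $\kappa$-connectivity when at least $\kappa+1$ nodes remain. Reversing a sequence of such deletions gives an ordering in which node $j+1$ has at least $\min(j,\kappa)$ preceding neighbors. Let $\mathcal J_j$ consist of that many, and assign $\kappa$ colors cyclically. The classes then have size at most $\lceil n/\kappa\rceil$.

For $j\le\kappa$, condition (9) is trivial. For $j>\kappa$, take $L_j=U_j^\top=\begin{bmatrix}I_\kappa&0\\H&I\end{bmatrix}$. The subspaces in (9) are the ranges of $\begin{bmatrix}I_\kappa\\H\pm H_0\end{bmatrix}$ for a fixed $H_0$. For almost every $H$, all maximal minors of these matrices are nonzero. Hence (9) again holds for generic $B$. ∎

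The proof of Theorem 1 gives no explicit value for $C$. For chains of cliques, there is an explicit choice of $N$ whose constants do not depend on the clique size.

The *clique chain* $\mathcal G_{m,k}$, with $m\ge2$, has the nodes $(j,s)$ for $1\le j\le m$ and $1\le s\le k$. Nodes with the same $j$ form a clique, and $(j,s)$ is also adjacent to $(j\pm1,s)$. Let $N_m$ be the $m\times m$ tridiagonal matrix with
$$(N_m)_{jj}=\frac{m+1-2j}{2},\qquad (N_m)_{j+1,j}=-(N_m)_{j,j+1}=\frac{\sqrt{j(m-j)}}{2}. \tag{10}$$
This is a real form of a nilpotent spin matrix familiar in non-Hermitian physics [16].

**Lemma 6.** The matrix $N=N_m\otimes I_k$ satisfies $N^m=0$ and $\|N\|\le m/2$. It is transversal to the block-diagonal matrices with $k\times k$ blocks, and (4) holds with $\lambda=2m^2$.

*Proof.* See the Appendix. ∎

For the converse, we allow a larger class of controllers. In a *one-hop controller*, each node has an internal state, initially zero. Its input and its next internal state are arbitrary functions of the current plant and internal states of itself and its neighbors. We require only that these functions vanish when all their arguments do.

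**Theorem 2.** Let $\mathcal G=\mathcal G_{m,k}$ and $B=I$.

a) For every $A$, iteration (5) yields a gain
$$K=40m^4\|A\|\,N_m\otimes I_k+\mathrm{blkdiag}(K_1,\dots,K_m)\in\mathcal S$$
with $(A+K)^m=0$ and $\|A+K\|\le26m^5\|A\|$.

b) Let $k\ge m$ and $a>0$. There are a matrix $A$ of norm $a$ and a unit vector $x(0)$ such that, with $w=0$, every one-hop controller gives $\|x(m-1)\|\ge a^{m-1}$. In particular, $\nu=m$.

*Proof.* a) Use Lemma 6 in the construction leading to (8). The factor in (8) is at most $20m^5+6m^2\le26m^5$.

b) Take $A=a\sum_{j<m}e_{(j+1,j+1)}e_{(j,j)}^\top$ and $x(0)=e_{(1,1)}$. We claim that $x_{(t+1,t+1)}(t)=a^t$ for $t\le m-1$. We also claim that at time $t$ the plant and internal states vanish on
$$\mathcal R_t=\{(j,s):\ j>t+1,\ \text{or}\ j=t+1\ \text{and}\ s>t+1\}.$$
Both claims hold at $t=0$. Suppose that they hold at $t<m-1$. The node $(t+2,t+2)$ and the nodes of $\mathcal R_{t+1}$ lie in $\mathcal R_t$, together with all their neighbors. Their inputs and next internal states are therefore zero. The plant sends $a^{t+1}$ to $(t+2,t+2)$ and zero to $\mathcal R_{t+1}$. This proves the claims at $t+1$. ∎

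**Remark 1.** The settling-time bounds extend to subsystems of order $\rho$ with one input each, of the form
$$y(t+\rho)=\sum_{i=0}^{\rho-1}A_i\,y(t+i)+Bu(t).$$
With $B$ and $m$ as in Theorem 1 b) or c), some state feedback $u(t)=\sum_iK_i\,y(t+i)$ with $K_i\in\mathcal S$ is deadbeat in $\rho m$ steps.

To see this, conjugate by $L$ to get $N\in B\mathcal S$ that is transversal to $B\mathcal S$. The block companion matrix $\hat N$ with last block row $[N,0,\dots,0]$ satisfies $\hat N^\rho=I\otimes N$. It is transversal to the space of last block rows with blocks in $B\mathcal S$. Indeed, every block of a matrix $Y$ as in (3) commutes with $N$, so the last block column of $Y$ vanishes. Then $Y\hat N=\hat NY$ makes the other block columns vanish in turn. Finally, the closed-loop matrix divided by $g$ is similar to the companion matrix with blocks $g^{i-\rho}(A_i+BK_i)$. Lemma 3 b) therefore applies for large $g$.

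## V. APPLICATION TO $H_\infty$ CONTROL

A controller with a small $H_\infty$ norm need not be deadbeat, and its gain may be much larger than $\|A\|$. The next lemma shows that its closed loop is nevertheless close to a deadbeat one. Related nilpotent approximations appear in operator theory [17].

**Lemma 7.** Let $M\in\mathbb R^{n\times n}$ be Schur with $\|(zI-M)^{-1}\|_\infty\le\gamma$. For every integer $p\ge1$, there is a matrix $N$ with $N^p=0$ and $\|M-N\|\le n\gamma^{1/p}$.

*Proof.* Put $P=\sum_{t\ge0}(M^\top)^tM^t$. Then $M^\top PM\preceq P$, and Parseval's identity gives $I\preceq P\preceq\gamma^2I$. Choose an orthonormal basis in which $P=\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2)$ with $\sigma_i\in[1,\gamma]$. In this basis, $|M_{ij}|\le\sigma_j/\sigma_i$.

Partition $[1,\gamma]$ into $p$ intervals, each with endpoint ratio $\gamma^{1/p}$. Let $N$ retain the entries $M_{ij}$ for which $\sigma_j$ lies in a strictly higher interval than $\sigma_i$, and set its other entries to zero. Then $N^p=0$, and every entry of $M-N$ has modulus at most $\gamma^{1/p}$. ∎

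**Theorem 3.** Let $a\ge1$.

a) Let $\mathcal G$, $B$, and $m$ be as in Theorem 1 b) or c). There are constants $c_1,c_2>0$, depending only on $\mathcal G$ and $B$, such that
$$c_1\,a^{\lceil n/(d+1)\rceil-1}\le\Gamma(a)\le c_2\,a^{m-1}.$$

b) Let $\mathcal G=\mathcal G_{m,k}$, $B=I$, and $k\ge m$. Then
$$a^{m-1}\le\Gamma(a)\le2\,(26m^5a)^{m-1}.$$
The upper bound holds for every $k$.

*Proof.* If $M^m=0$, then $\|(zI-M)^{-1}\|_\infty\le\sum_{t<m}\|M\|^t$. The upper bounds thus follow from (7) and Theorem 2 a).

For any Schur matrix $M$, the norm $\|(zI-M)^{-1}\|_\infty$ is at least $\|M^t\|$ for all $t\ge0$. With Theorem 2 b), this gives the lower bound in b). It also gives the lower bound in a) when $p=\lceil n/(d+1)\rceil-1$ is zero.

Let $p\ge1$. By the proof of Theorem 1 a), almost every $A$ of norm one has a distance $h>0$ from the cone $\mathcal Z_p+B\mathcal S$. Hence $aA+BK$ has distance at least $ah$ from $\mathcal Z_p$ for every $K\in\mathcal S$. Lemma 7 gives $\gamma^*(aA)\ge(ah/n)^p$. ∎

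**Remark 2.** Finitely many iterations suffice. In Theorem 3 b), let $\bar\gamma$ be the upper bound. After $i$ steps of (5), the gain is within $4m^2a\,2^{-i}$ of its limit. By the small-gain theorem, it is stabilizing with $H_\infty$ norm at most $2\bar\gamma$ once this error is below $1/(2\bar\gamma)$. In exact arithmetic, this takes $O(m\log(ma))$ iterations, independently of $k$.

## VI. EXAMPLES

Unless stated otherwise, $B$ is nonsingular diagonal or generic.

*Three nodes.* Take the path $1$–$2$–$3$, $B=I$, and $A=a(e_1e_3^\top+e_3e_1^\top)$ with $a\ge1$. By Lemma 1, the LMIs of [4] are infeasible. Giving nodes $1$ and $2$ one color and node $3$ another is admissible, and Theorem 1 gives $\nu=2$. For this plant,
$$K=a\begin{bmatrix}1&1&0\\-2&-2&-2\\0&1&1\end{bmatrix}$$
satisfies $(A+K)^2=0$.

*Networks of cliques.* Replace each node of a connected graph on $m$ nodes by a clique of size $k$, and join corresponding nodes of adjacent cliques. The nodes with a common label form a CDS, so $\tau\le m$. Also, $d+1\le k+m-1$. If $k>(m-1)^2$, the two bounds meet. Then $\nu=m$, and $\Gamma(a)$ lies between two constant multiples of $a^{m-1}$.

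*Lattices.* On $\{1,\dots,b\}^q$, let nodes communicate within distance $R$ in the maximum norm, where $R$ divides $b$. The residue classes modulo $R$ are CDSs, and $d+1\le(3R)^q$. Hence
$$3^{-q}(b/R)^q\le\nu\le(b/R)^q.$$
The settling time of static feedback thus scales with the volume $(b/R)^q$, although the graph diameter is only about $b/R$.

*Symmetric networks.* A connected vertex-transitive graph satisfies $\kappa\ge2d/3$ [18]. For all such graphs, $\nu$ equals $n/d$ up to a factor $O(\log^2n)$.

## VII. CONCLUSION

For nonsingular diagonal or generic square input matrices, we bounded the optimal settling time and $H_\infty$ norm of static distributed feedback uniformly over all state matrices. The number of edges gives the lower bounds, and vertex connectivity gives the upper bounds. On networks of sufficiently large cliques whose corresponding nodes are joined, the settling time and the $H_\infty$ exponent are exact.

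Several questions remain. The general bounds are far apart when $\kappa\ll d$, as for the cliques joined by single edges in [4]. We do not know whether the factor $\log^2n$ can be removed in general. It would also be useful to have explicit constants beyond clique chains.

## APPENDIX

### Proof of Lemma 6

Let $\pi_p$ be the irreducible $p$-dimensional representation of $\mathfrak{sl}_2(\mathbb R)$ on the symmetric tensors of order $p-1$ over $\mathbb R^2$. We use the orthonormal monomial basis, in which $\pi_p(S^\top)=\pi_p(S)^\top$. For $H=\mathrm{diag}(1,-1)$, the matrix $\pi_p(H)$ is diagonal with entries $p+1-2j$. The only nonzero entries of $\pi_p(e_1e_2^\top)$ are $\sqrt{j(p-j)}$ at the positions $(j,j+1)$.

Put $u=(1,1)^\top/\sqrt2$ and $v=(1,-1)^\top/\sqrt2$. Then (10) reads $N_p=\pi_p(uv^\top)$, so $N_p$ is orthogonally similar to $\pi_p(e_1e_2^\top)$. Consequently, $N_p^p=0$, the nullity of $N_p$ is one, and its nonzero singular values lie in $[\sqrt{p-1},\,p/2]$. This proves the first two assertions.

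The unit vector $y=v^{\otimes(p-1)}$ spans $\ker N_p^\top$. Its squared coordinates are $2^{1-p}\binom{p-1}{j-1}$. For odd $p$, the middle coordinate is the largest, so the middle basis vector $f$ satisfies $|y^\top f|\ge p^{-1/2}$.

Given $z\in\mathbb R^p$, put $\alpha=y^\top z/y^\top f$. Then $z-\alpha f$ lies in the range of $N_p$. Let $x$ be the least-norm solution of $z=-N_px+\alpha f$. Both $x$ and $\alpha$ are linear in $z$. For odd $p\ge3$,
$$|\alpha|\le\sqrt p\,\|z\|,\qquad \|x\|\le\frac{1+\sqrt p}{\sqrt{p-1}}\,\|z\|\le2\|z\|. \tag{11}$$
For $p=1$, we have $x=0$ and $\alpha=z$.

Now let $S\in\mathfrak{sl}_2(\mathbb R)$ act on $\mathbb R^{m\times m}$ by $X\mapsto\pi_m(S)X-X\pi_m(S)$. In the Frobenius inner product, $S^\top$ acts as the adjoint of $S$. By the Clebsch–Gordan decomposition, this representation is an orthogonal direct sum of isometric copies of $\pi_1,\pi_3,\dots,\pi_{2m-1}$. The middle vector of each summand is annihilated by $H$. It is therefore a matrix that commutes with $\pi_m(H)$, and hence a diagonal matrix.

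Applying (11) in each summand gives maps $\mathcal X$ and $\mathcal D$ that satisfy (4) for $N_m$, with $\mathcal D(Y)$ diagonal. Both have norm at most $2\sqrt m$ with respect to the Frobenius norm.

For $N=N_m\otimes I_k$, use $\mathcal X\otimes\mathrm{id}$ and $\mathcal D\otimes\mathrm{id}$. They satisfy (4), and the second has block-diagonal values. To bound their norms, take unit vectors $\phi,\psi\in\mathbb R^k$ and consider the compression
$$Y\mapsto(I_m\otimes\phi)^\top Y(I_m\otimes\psi).$$
The compressed matrix has Frobenius norm at most $\sqrt m\,\|Y\|$. Applying an extended map and then compressing equals compressing and then applying the original map. Hence every $k\times k$ block of $(\mathcal X\otimes\mathrm{id})(Y)$ and of $(\mathcal D\otimes\mathrm{id})(Y)$ has norm at most $2m\|Y\|$. An $m\times m$ array of such blocks has norm at most $2m^2\|Y\|$, which gives $\lambda=2m^2$. ∎
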